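# Typical real symmetric integrable matrices with few integrals of motion have Wigner–Dyson statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real symmetric $N\times N$ matrix $H(u)=T+uV$ is called integrable if it belongs to a family of $n\ge2$ independent nontrivial commuting matrices, linear in $u$, with no common $u$-independent symmetry. Such matrices have been expected to depend on $O(N)$ parameters, apart from the choice of basis, and to have Poisson level statistics outside a set of measure zero. We determine almost all of them when $N\ge10^4n$. They form a set of codimension exactly $n(N-n)+\binom{n-1}{2}$. Outside a subset of lower dimension, each consists of an explicit trigonometric block of size $n+1$ coupled to an arbitrary block of size $N-n-1$. We then study the rotationally invariant ensemble given by the Gaussian weight times the Euclidean volume on this set. For $2\le n\le N^{1/20}$, which includes $n\propto\log N$, we prove that its bulk level spacing statistics at every $u$ converge in probability to those of the Gaussian orthogonal ensemble.

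## I. Introduction

Random matrix theory gives a precise meaning to the statement that a typical Hamiltonian exhibits level repulsion. The companion statement, that a typical *integrable* Hamiltonian has Poisson statistics, requires both a definition of integrability and a probability measure on the matrices that satisfy it. Yuzbashyan, Shastry and Scaramazza [1] proposed integrable matrix theory for this purpose. The aim of the present work is to find out what a typical matrix is under their definition.

We call $L(u)=L_T+uL_V$, with $L_T,L_V$ real symmetric, a *pencil*, and $L_V$ its *slope*. A *commuting family* is a vector space of pencils that contains the trivial pencils $1$ and $u$ and whose members commute at every $u$. A *symmetry* of the family is a constant matrix, not a multiple of the identity, that commutes with all members. A maximal commuting family of dimension $n+2$ with no symmetry has $n$ nontrivial integrals of motion and is said to be of type $M=N-n$.

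Type-1 families were constructed in Refs. [2,3]. Owusu and Yuzbashyan [4] gave an ansatz that produces real symmetric families of higher types. References [4,5] argued that a general type-$M$ matrix involves $3N+M-3$ parameters in addition to the choice of basis. Reference [5] also proposed that Poisson statistics follow from the definition, with exceptions of measure zero. Reference [1] turned the ansatz into rotationally invariant ensembles, and Ref. [6] found numerically that these have Poisson statistics once $n$ is at least of order $\log N$. Integrable models with level repulsion are known [6–9], but they are specially constructed.

These ensembles, however, sample only the matrices that the ansatz reaches, and Ref. [1] leaves the remaining ones as an open problem. Here we put the measure on all integrable matrices at once. Let $\mathcal I_{N,n}$ be the set of pairs $(T,V)$ such that $H=T+uV$ belongs to a commuting family of dimension at least $n+2$ with no symmetry. This is a semialgebraic cone [10]. It therefore has a dimension $D$ and a locally finite $D$-dimensional volume (Hausdorff measure), induced by the metric $\operatorname{Tr}(dT^2+dV^2)$. Our ensemble is
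$$
d\mathbb P\propto e^{-\frac N4\operatorname{Tr}(T^2+V^2)}\,d\mathrm{vol}\qquad\text{on }\mathcal I_{N,n}.\tag{1}
$$
It is rotationally invariant, and it maximizes the entropy relative to the volume at fixed $\langle\operatorname{Tr}(T^2+V^2)\rangle$. These are the principles of Ref. [1], applied to the matrices themselves rather than to a parametrization.

To state the results, choose an orthonormal basis $e_0,\dots,e_n$ of a subspace $\mathcal K\subset\mathbb R^N$ and a real number $u_0$. Choose also $\gamma=\sum_{j\ge1}\gamma_je_j$ with all $\gamma_j\ne0$, and angles $\varepsilon_1,\dots,\varepsilon_n$ distinct modulo $\pi$. Put
$$
c_{jk}=|\gamma|^{-1}\cot(\varepsilon_j-\varepsilon_k),\qquad v(u)=\gamma+(u-u_0)e_0.\tag{2}
$$
For $d\in\mathbb R^n$ with $\sum_j\gamma_j^2d_j=0$, define a pencil $L_d$ on $\mathcal K$ by
$$
\begin{aligned}
(L_d)_{jk}&=\gamma_j\gamma_k(d_j-d_k)c_{jk},\qquad (L_d)_{j0}=-\gamma_jd_j,\qquad (L_d)_{00}=0,\\
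(L_d)_{jj}&=(u-u_0)d_j-\sum_{m\ne j}\gamma_m^2(d_j-d_m)c_{jm},
\end{aligned}\tag{3}
$$
where $j,k,m\ge1$ and $j\ne k$. Finally, on $\mathcal K\oplus\mathcal K^\perp$ let
$$
H(u)=\begin{pmatrix}L_d(u)+\alpha+\beta u&v(u)b^{\mathsf T}\\ b\,v(u)^{\mathsf T}&G(u)\end{pmatrix},\tag{4}
$$
where the numbers $\alpha,\beta$, the vector $b$ and the pencil $G$ are arbitrary. Denote the set of all such $H$ by $\mathcal S_{N,n}$.

**Theorem 1.** *Let $n\ge2$ and $N\ge10^4n$. Then*
$$
\dim\mathcal I_{N,n}=N(N+1)-nM-\binom{n-1}2,\tag{5}
$$
*and $\mathcal I_{N,n}$ coincides with $\mathcal S_{N,n}$ outside a set of lower dimension. Outside such a set, the pencils commuting with $H$ are spanned by $1,u,H$ and the $L_d\oplus0$, so the type is exactly $M$.*

Apart from the basis, Eq. (5) amounts to $M(M+3)/2+3n-1$ parameters. In this range of $n$, the count of Refs. [4,5] therefore does not describe the general integrable matrix, and the ansatz matrices have volume zero.

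Next, fix $\sigma\in(0,\frac12)$ and a smooth compactly supported function $\varphi$ of $\ell$ variables. Let $\rho_i$ be the semicircle density $\rho_{\rm sc}(E)=\sqrt{4-E^2}/2\pi$ evaluated at its $i/N$ quantile. For a symmetric matrix $X$ with eigenvalues $\lambda_1\le\dots\le\lambda_N$, put
$$
\mathcal O(X)=\frac1N\sum_{\sigma N\le i\le(1-\sigma)N}\varphi\big(N\rho_i(\lambda_{i+1}-\lambda_i),\dots,N\rho_i(\lambda_{i+\ell}-\lambda_{i+\ell-1})\big).\tag{6}
$$
Let $\mathcal O_{\rm GOE}$ be its mean in the Gaussian orthogonal ensemble (GOE) with weight $e^{-N\operatorname{Tr}X^2/4}$.

**Theorem 2.** *Let $2\le n\le N^{1/20}$ and draw $H$ from the ensemble (1). For every real $u$, as $N\to\infty$,*
$$
\mathcal O\big(H(u)/\sqrt{1+u^2}\big)-\mathcal O_{\rm GOE}\to0\quad\text{in probability}.
$$

Thus a single matrix drawn from this ensemble has Wigner–Dyson spacings with probability tending to one. We prove Theorem 1 in Sects. II–IV and Theorem 2 in Sects. V and VI. Constants $c,C>0$ are independent of $N$ and $n$.

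## II. Construction of integrable matrices with a free block

We begin with a standard form of the commutation relations [2,4]. Suppose that two pencils satisfy
$$
\begin{aligned}
V&=\operatorname{diag}(d_j),&T&=\operatorname{diag}(w_j)+[V,S],\\
V'&=\operatorname{diag}(d'_j),&T'&=\operatorname{diag}(w'_j)+[V',S],
\end{aligned}\tag{7}
$$
with the same antisymmetric $S$. Introduce the planar points $x_j=(d_j,d_j')$ and $y_j=(w_j,w_j')$. The number $\Delta_{jmk}=(x_j-x_m)\wedge(x_m-x_k)$ vanishes exactly when $x_j,x_m,x_k$ are collinear. The commutator of the two pencils is independent of $u$, and its $jk$ element is
$$
\sum_{m\ne j,k}\Delta_{jmk}S_{jm}S_{mk}+\big[(y_j-y_k)\wedge(x_j-x_k)\big]S_{jk}.\tag{8}
$$

Equation (3) makes sense for any antisymmetric $c_{jk}$, and substitution shows that $L_d(u)v(u)=0$.

**Lemma 1.** *Let all $\gamma_j\neq0$. The pencils (3) commute with one another if and only if $c_{jk}$ has the form (2) for some angles distinct modulo $\pi$.*

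*Proof.* We may take $u_0=0$. Then $L_d,L_{d'}$ have the form (7) with $x_0=0$, $S_{jk}=\gamma_j\gamma_kc_{jk}$ and $S_{0j}=\gamma_j$. Their commutator is constant and annihilates $v(u)$ for all $u$, so it annihilates $e_0$.

The constraint on $d,d'$ says that $x_0$ is the barycenter of the $x_m$ with weights $\gamma_m^2$. Hence $\Delta_{j0k}=|\gamma|^{-2}\sum_m\gamma_m^2\Delta_{jmk}$. Inserting this and the diagonal elements of Eq. (3) in Eq. (8), we find for $j,k\ge1$
$$
[L_d,L_{d'}]_{jk}=\gamma_j\gamma_k\sum_{m\ne0,j,k}\gamma_m^2\Delta_{jmk}\Big[c_{jm}c_{mk}-c_{jk}(c_{jm}+c_{mk})-|\gamma|^{-2}\Big].
$$
For Eq. (2) each bracket vanishes by the addition formula for the cotangent.

Conversely, take $d_i=\delta_{ij}$ and $d_i'=\delta_{im}$, each shifted by a constant to satisfy the constraint. Only the $m$th term survives, so every bracket must vanish. Set $\varepsilon_1=0$ and define $\varepsilon_j\in(0,\pi)$ by $|\gamma|c_{j1}=\cot\varepsilon_j$. The brackets with $m=1$ give
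$$
|\gamma|c_{jk}(\cot\varepsilon_k-\cot\varepsilon_j)=1+\cot\varepsilon_j\cot\varepsilon_k.
$$
This forces $\varepsilon_j\ne\varepsilon_k$ and yields Eq. (2). ∎

Since $L_{d'}v=0$, the matrix (4) commutes with every $L_{d'}\oplus0$. Also, $H(u)$ preserves the $n$-dimensional subspace $\mathcal K\cap v(u)^\perp$. This subspace rotates with $u$, so it does not define a symmetry.

**Lemma 2.** *For $n\ge2$ and $N\ge n+2$, the dimension of $\mathcal S_{N,n}$ is the right side of Eq. (5). Outside a subset of lower dimension, its members have nondegenerate $V$, have no symmetry, and belong to $\mathcal I_{N,n}$.*

*Proof.* The slope of Eq. (4) is the direct sum of $\operatorname{diag}(\beta+d_j)$ and
$$
\hat V=\begin{pmatrix}\beta&b^{\mathsf T}\\ b&G_V\end{pmatrix}.
$$
For generic parameters $V$ is nondegenerate and every eigenvector $\psi$ of $\hat V$ has a nonzero component $\psi_0$ along $e_0$. If $\lambda$ is its eigenvalue, then
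$$
\langle e_j,T\psi\rangle=\gamma_j\psi_0(\lambda-\beta-d_j)\ne0.
$$
A matrix commuting with $V$ is diagonal in the eigenbasis of $V$. If it also commutes with $T$, it is therefore scalar. Since $b\ne0$, the family spanned by $1,u,H$ and the $L_{d'}\oplus0$ has dimension $n+2$. Hence $H\in\mathcal I_{N,n}$.

Such an $H$ determines its parameters up to finitely many choices and a common shift of the angles. Indeed, $e_1,\dots,e_n$ are eigenvectors of $V$. At a value $u_1$ where $H(u_1)$ is nondegenerate, there are finitely many choices for the invariant subspace $\mathcal K\cap v(u_1)^\perp$. Together with $e_1,\dots,e_n$ it spans $\mathcal K$, which fixes $\pm e_0$. The other parameters are then read off from the matrix elements.

The frame $e_0,\dots,e_n$ involves $(n+1)(M-1)+n(n+1)/2$ parameters. The quantities $\gamma,\varepsilon,u_0,d,\alpha,\beta$ involve $3n+1$, and $b,G$ involve $M^2-1$. The sum is the right side of Eq. (5). ∎

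## III. Integrals of motion are typically of low rank

From now on $N\ge10^4n$. Lemma 2 shows that the codimension of $\mathcal I_{N,n}$ among all pencils is at most $nN$, so we may discard sets of larger codimension. Call $\operatorname{ran}L_T+\operatorname{ran}L_V$ the *support* of $L$.

**Lemma 3.** *Outside a semialgebraic set of codimension greater than $nN$, every pencil $H$ has the following properties.*

*(a) No eigenvalue of $V$ has multiplicity $N/2$ or more.*

*(b) Every pencil $H'$ commuting with $H$ is a linear combination of $1,u,H$ and a pencil whose support has dimension at most $440n$.*

*Proof.* The rotation
$$
(T,V)\mapsto(T_\theta,V_\theta)=(T\cos\theta+V\sin\theta,\;V\cos\theta-T\sin\theta)\tag{9}
$$
preserves commutation, supports and the trivial pencils. We discard all $H$ for which some $V_\theta$ violates (a). They have codimension at least $N^2/8-2>nN$.

Choose $\theta$ at which the commuting matrices $V_\theta,V_\theta'$ have the largest number of joint eigenspaces. Nearby, the joint eigenprojectors $P$ are smooth in $\theta$. Differentiating the eigenvalue equations shows that $PT_\theta P$ and $PT'_\theta P$ are multiples of $P$. After this rotation and a change of basis, the relation $[T,V']=[T',V]$ gives Eq. (7), with
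$$
S_{jk}=0\ \text{ and }\ y_j=y_k\quad\text{whenever }x_j=x_k.\tag{10}
$$

The angle, the basis and the points $x_j,y_j$ involve $1+\binom N2+4N$ parameters. Suppose that, for each configuration $(x,y)$ in some class, the admissible $S$ have codimension at least $3nN$ among antisymmetric matrices. The corresponding $H$ then have codimension at least $3nN-2N-1>nN$, and we may discard them. We do this three times.

*Many coincident points.* If $x_j=x_k$ for at least half of all pairs, Eq. (10) imposes at least $N(N-1)/4\ge3nN$ independent conditions. Discard this class.

*Many noncollinear triples.* Suppose that every line misses at least $200n$ of the $x_j$, counted with multiplicity. A random triple of distinct indices is then noncollinear with probability at least $100n/N$. Let $q=\lfloor N/4\rfloor$ and choose at random distinct indices
$$
a_1,\dots,a_q,\qquad b_1,\dots,b_q,\qquad m_1,\dots,m_{2q}.
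$$
By averaging, there is a choice for which at least $100nq^2/N\ge3nN$ of the triples $(a_i,m_{i+j},b_j)$ are noncollinear.

We now use quadratic weights, as in Strassen's degeneration of the matrix multiplication tensor [11]. Give the variables $S_{a_im_h}$ and $S_{b_im_h}$ the weight $N^2-(h-2i)^2$, and all other variables the weight $1$. In the element $(a_i,b_j)$ of Eq. (8), the term with intermediate index $m_h$ has weight
$$
2N^2-2(i-j)^2-2(h-i-j)^2,
$$
and all remaining terms have weight at most $2$. For a noncollinear triple the leading monomial is therefore $S_{a_im_{i+j}}S_{m_{i+j}b_j}$. Different pairs $(i,j)$ give monomials with no variable in common. An ideal and its ideal of leading monomials define varieties of equal dimension [12], so the solutions $S$ have codimension at least $3nN$. Discard this class as well.

*Nearly all points on a line.* The remaining configurations have more than $N-200n$ points on one line. By our first exclusion, this line is not $d=\text{const}$. Subtracting a combination of $H$ and $u$ from $H'$, we make it the line $d'=0$.

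For $j,k$ on the line, the sum in Eq. (8) involves only indices $m$ off the line. The coefficient of $S_{jk}$ is $-(w'_j-w'_k)(d_j-d_k)$, which by Eq. (10) is nonzero whenever $w'_j\ne w'_k$. Each such $S_{jk}$ is thus determined by elements with one index off the line. If every value of $w'$ is missed by at least $20n$ indices on the line, there are at least $10n(N-200n)\ge3nN$ such pairs. Discard this class.

In what is left, a shift by the identity gives $d'_j=w'_j=0$ for all but at most $220n$ indices. Let $U$ be the coordinate subspace of these exceptional indices. Then $\operatorname{ran}V'\subset U$ and $T'U^\perp\subset U$. The support of $H'$ lies in $U+T'U$, which proves (b). ∎

This also locates the gap in the earlier parameter count. Reference [5] solves Eq. (8) for generic diagonal data. The largest component lies over special data, with nearly all the $x_j$ collinear.

## IV. Completeness of the construction

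Here we prove Theorem 1. Let $H$ have the properties in Lemma 3, and let $\mathcal F\ni H$ be a commuting family of dimension at least $n+2$ with no symmetry. In particular, $\mathcal F$ has no nontrivial invariant subspace.

Let $\mathcal F_0$ consist of the members whose support has dimension at most $440n$. By (a), a nontrivial combination of $1,u,H$ has support of dimension greater than $N/2>3\cdot440n$. Applying (b) to a sum of two members of $\mathcal F_0$, we conclude that $\mathcal F_0$ is a vector space and
$$
\mathcal F=\operatorname{span}(1,u,H)\oplus\mathcal F_0,\qquad\dim\mathcal F_0\ge n-1.
$$

Let $\mathcal K$ be the sum of the supports of the members of $\mathcal F_0$. Their constant terms are simultaneously diagonalizable, and so are their slopes. Hence $\mathcal K$ is the support of a generic member, and $\kappa=\dim\mathcal K\le440n$. On $\mathcal K\oplus\mathcal K^\perp$ write
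$$
H=\begin{pmatrix}A&B\\B^{\mathsf T}&G\end{pmatrix}.\tag{11}
$$
Commutation with $\mathcal F_0$ means that $A$ commutes with $\mathcal F_0$ and that the columns of $B$ lie in
$$
\mathcal V=\{v=v_0+uv_1:\ v_0,v_1\in\mathcal K,\ L(u)v(u)=0\text{ for all }u\text{ and all }L\in\mathcal F_0\}.
$$
Put $\nu=\dim\mathcal V$. We have $\nu\ge1$, since otherwise $\mathcal K$ would be invariant.

### A. A lower bound on the support

The equation $Lv=0$ reads
$$
L_Tv_0=0,\qquad L_Tv_1=-L_Vv_0,\qquad L_Vv_1=0.\tag{12}
$$
Let $\mathcal R\subset\mathcal K$ be the sum of the ranges of the slopes $L_V$. No nonzero vector of $\mathcal K$ is annihilated by all $L_T$ and $L_V$. Consequently $v_1=0$ implies $v=0$. Since $v_1\perp\mathcal R$, we get $\nu\le\kappa-\dim\mathcal R$. Likewise $v_0\perp\mathcal R$ implies $v_1=0$, so the projections of the vectors $v_0$ onto $\mathcal R$ form a space of dimension $\nu$.

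For $v,v'\in\mathcal V$, Eq. (12) gives
$$
\langle v_0',L_Vv_0\rangle=-\langle L_Tv_0',v_1\rangle=0.\tag{13}
$$
Diagonalize the slopes on $\mathcal R$ and take $v'$ generic, so that $v'_0$ is nonzero in every coordinate in which some $v_0$ is. Equation (13) then imposes $\nu$ independent conditions on the eigenvalues of $L_V$. A member of $\mathcal F_0$ is determined by its slope, because a nonzero constant member would be a symmetry. Therefore
$$
n-1\le\dim\mathcal F_0\le\dim\mathcal R-\nu\le\kappa-2\nu.\tag{14}
$$
The excess $s=\kappa-\nu-n$ thus satisfies $s\ge\nu-1\ge0$.

### B. Families with positive excess

Suppose $s\ge1$. We bound the number of parameters in $A$ using an analogue of the reduced Hamiltonian of Ref. [1].

Decompose $\mathcal K$ orthogonally into minimal subspaces $\mathcal K_i$ invariant under $A$ and $\mathcal F_0$. The projection onto $\mathcal K_i$ preserves $\mathcal V$. It cannot annihilate $\mathcal V$, for then $\mathcal K_i$ would be invariant under $\mathcal F$. Hence each $\mathcal K_i$ contains a nonzero $v_1$, and every slope from $\mathcal F_0$ is singular on every $\mathcal K_i$.

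Let $\mathcal D_i$ be the space of slopes of $\operatorname{span}(1,u,A,\mathcal F_0)$ on $\mathcal K_i$. A singular scalar matrix is zero, so $\mathcal F_0$ injects into $\bigoplus_i\mathcal D_i/\mathbb R1$. This gives
$$
\sum_i(\dim\mathcal D_i-1)\ge n-1.
$$
The positive semidefinite elements of $\mathcal D_i$ form a pointed polyhedral cone of full dimension. An element on an extreme ray has at least $\dim\mathcal D_i-1$ zero eigenvalues. Choose a member $\Lambda_i$ of the restricted family with such a slope, and set $\Lambda=\bigoplus_i\Lambda_i$. Then $\Lambda$ commutes with $A$, and
$$
r=\operatorname{rank}\Lambda_V\le\kappa-n+1\le2s+2.
$$

The smallest $\Lambda_T$-invariant subspace containing $\operatorname{ran}\Lambda_V$ is all of $\mathcal K$. Otherwise its orthogonal complement would contain an eigenvector of some $\Lambda_i(u)$ with a $u$-independent eigenvalue. By Appendix A, this contradicts the minimality of $\mathcal K_i$. It follows that a pencil commuting with $\Lambda$ is determined by its action on $\operatorname{ran}\Lambda_V$, which takes at most $2r\kappa$ parameters. The pencil $\Lambda$ itself takes at most $\kappa(\kappa+1)/2+r\kappa$.

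The subspace $\mathcal K$ takes $\kappa(N-\kappa)$ parameters, $B$ takes at most $2\nu\kappa+\nu(N-\kappa)$, and $G$ is free. The codimension of these $H$ is therefore at least
$$
(n+s)(N-\kappa)+\frac{\kappa(\kappa+1)}2-(3r+2\nu)\kappa.
$$
Since $0\le\kappa-n\le3s$ and $3r+2\nu\le16s$, this is at least
$$
nM+\binom{n-1}2+s(N-20\kappa).
$$
As $20\kappa\le8800n<N$, these matrices form a set of lower dimension than $\mathcal S_{N,n}$.

### C. Families with zero excess

If $s=0$, then $\nu=1$, $\kappa=n+1$, and equality holds throughout Eq. (14). Normalize the generator $v$ of $\mathcal V$ so that $e_0=v_1$ is a unit vector. Let $e_1,\dots,e_n$ diagonalize the slopes on $\mathcal R$, and write $v_0=\gamma-u_0e_0$ with $\gamma\in\mathcal R$. By Eqs. (13) and (14), the slopes of $\mathcal F_0$ are exactly the matrices $\operatorname{diag}(0,d_1,\dots,d_n)$ with $\sum_j\gamma_j^2d_j=0$.

If some $\gamma_j$ vanished, $\mathcal F_0$ would contain a pencil with slope $e_je_j^{\mathsf T}$. This pencil vanishes on $\mathcal K^\perp$, so Appendix A would give an invariant subspace of $\mathcal F$. Hence all $\gamma_j\neq0$, and a generic slope is nondegenerate on $\mathcal K$.

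The relations $[L_T,L'_V]=[L'_T,L_V]$ now give $L_{jk}=\gamma_j\gamma_k(d_j-d_k)c_{jk}$ for $j\ne k$, $j,k\ge1$, with a common antisymmetric $c$. The equation $Lv=0$ fixes the other elements as in Eq. (3). Lemma 1 then gives Eq. (2). Also $B=vb^{\mathsf T}$, since $\mathcal V=\mathbb Rv$.

It remains to find $A$. For large $u$ the common kernel of the $L_d(u)$ in $\mathcal K$ is spanned by $v(u)$, so $v(u)$ is an eigenvector of $A(u)$. Comparing components shows that the eigenvalue has the form $\alpha+\beta u$. The pencil $A-\alpha-\beta u$ has diagonal slope and annihilates $v$. By Eqs. (12) and (13), its slope equals that of some $L_d$. The difference is constant and commutes with the slopes, so it is diagonal. It annihilates $\gamma$ and $e_0$, so it is zero. Thus $H$ has the form (4).

Together with Lemma 2, this proves Eq. (5) and the coincidence of the two sets. For $H$ as in Lemma 2, $V$ is nondegenerate, so all pencils commuting with $H$ commute with one another. Outside the discarded sets, the argument above applies to this whole family and shows that it has dimension $n+2$. This completes the proof of Theorem 1. It also shows that $\mathcal F_0$, and hence $\mathcal K$, is uniquely determined by almost every $H$.

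## V. Probability density function of the ensemble

Although $G$ is unconstrained, it is not Gaussian in the ensemble (1), because the volume element depends on it. We now describe this dependence. From here on $\kappa=n+1$.

For fixed $\mathcal K$, let $\mathcal B$ be the semialgebraic cone of borders $(A,B)$ that occur in Eq. (4). The data $(\mathcal K,A,B,G)$ parametrize $\mathcal I_{N,n}$ with multiplicity one almost everywhere. An infinitesimal rotation of $\mathcal K$ is given by an $(N-\kappa)\times\kappa$ matrix $\Xi$, and it changes the border by
$$
\dot A=-\Xi^{\mathsf T}B^{\mathsf T}-B\Xi,\qquad\dot B^{\mathsf T}=\Xi A-G\Xi.\tag{15}
$$
Let $\Theta\Xi$ be the component of this change normal to $\mathcal B$, and let $p$ be the vector of maximal minors of the linear map $\Theta$. The remaining tangent directions are those along $\mathcal B$ and along $G$. By the area formula, up to an overall change of basis, the blocks in Eq. (11) are distributed as
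$$
|p(A,B,G)|\;e^{-\frac N4\operatorname{Tr}(T^2+V^2)}\,d\mathrm{vol}_{\mathcal B}(A,B)\,dG.\tag{16}
$$
We need two properties of this density.

*Low degree in each row.* A change of one row and the corresponding column of $G_T$ has rank at most $2$. By Eq. (15), it changes $\Theta$ linearly, by a map of rank at most $2\kappa$. Therefore $p$ is a polynomial of degree at most $2\kappa$ in the elements of any one row of $G_T$.

*A small border.* Let $y$ be $\sqrt{N/2}$ times the Euclidean norm of the border. Along a ray of $\mathcal B$ the normal space is constant and $\Theta$ is affine in $y$. Given the ray and $G$, the density of $y$ is thus proportional to $|Q(y)|e^{-y^2/2}$, where $Q$ is a vector polynomial of degree at most $m=3\kappa N$. Expanding $Q$ in Legendre polynomials on $[0,\sqrt m]$ gives
$$
|Q(z\sqrt m)|\le(Cz)^m\,m^{-1/2}\int_0^{\sqrt m}|Q(y)|\,dy,\qquad z\ge1.
$$
The probability of $y>K\sqrt m$ is consequently at most $\int_K^\infty(Cze^{(1-z^2)/2})^m\,dz$. Taking $K$ to be a large constant, we obtain
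$$
y^2\le C\kappa N\quad\text{with probability tending to one}.\tag{17}
$$

## VI. Level statistics

### A. A criterion for GOE statistics

In the coordinates $Y=\sqrt{N/2}\,X$, with the Hilbert–Schmidt metric, the GOE is the standard Gaussian measure $\mu$. The relative Fisher information of a density $f$ with respect to $\mu$ is
$$
I(f)=\int\frac{|\nabla f|^2}f\,d\mu.
$$
It is convex in $f$. We also note that $|\partial\mathcal O/\partial\lambda_i|\le C$. Lidskii's inequality therefore gives, in trace norm,
$$
|\mathcal O(X)-\mathcal O(X')|\le C\|X-X'\|_1.\tag{18}
$$

**Lemma 4.** *Fix $C_0$. If $X$ has density $f$ with $I(f)\le C_0N^{7/6}$, then $\mathbb E(\mathcal O(X)-\mathcal O_{\rm GOE})^2\to0$, uniformly in $f$.*

*Proof.* By approximation we may take $f$ smooth, positive and constant outside a ball. Averaging over changes of basis does not increase $I$, so we may also take $f$ invariant. Let $P_t$ be the Ornstein–Uhlenbeck semigroup. Then $f_t=P_tf$ is the density of
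$$
X_t=e^{-t}X+\sqrt{1-e^{-2t}}\,W,
$$
where $W$ is an independent GOE matrix. Put $\tau=N^{-0.18}$.

We first show that the mean of $\mathcal O$ barely changes up to time $\tau$. This step is the Dirichlet form argument of Erdős, Schlein and Yau [13], written for matrices. With $F=\log f_t$, the Bakry–Émery identity [14] reads
$$
\frac d{dt}I(f_t)=-2I(f_t)-2\int\|\nabla^2F\|_{\rm HS}^2\,f_t\,d\mu.\tag{19}
$$
The function $F$ depends only on the eigenvalues $\xi_i$ of $Y$. The numbers $(\partial_iF-\partial_jF)/(\xi_i-\xi_j)$, $i<j$, are eigenvalues of its Hessian. Regard $\mathcal O$ as a function of the gaps $g_i=\xi_{i+1}-\xi_i$. The compact support of $\varphi$ gives $|g_i\,\partial\mathcal O/\partial g_i|\le C/N$, and therefore
$$
|\nabla\mathcal O\cdot\nabla F|\le\frac CN\sum_i\frac{|\partial_{i+1}F-\partial_iF|}{g_i}\le\frac C{\sqrt N}\|\nabla^2F\|_{\rm HS}.
$$
Now $\frac d{dt}\int\mathcal Of_t\,d\mu=-\int(\nabla\mathcal O\cdot\nabla F)f_t\,d\mu$. The Cauchy–Schwarz inequality and Eq. (19) yield
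$$
|\mathbb E\mathcal O(X_\tau)-\mathbb E\mathcal O(X)|\le C\sqrt{\tau I(f)/N}\to0.\tag{20}
$$

Next we show that $X_\tau$ has GOE statistics. Write $m_X(z)=N^{-1}\operatorname{Tr}(X-z)^{-1}$. The Gaussian logarithmic Sobolev and Talagrand inequalities [14] provide a coupling with a GOE matrix $X'$ such that
$$
\mathbb E\|X-X'\|_{\rm HS}^2\le2I(f)/N\le CN^{1/6}.
$$
With probability tending to one, $\|X-X'\|_{\rm HS}\le N^{0.09}$. On this event, for $\operatorname{Im}z\ge N^{-1/5}$,
$$
|m_X(z)-m_{X'}(z)|\le\frac{\|X-X'\|_{\rm HS}}{\sqrt N\,(\operatorname{Im}z)^2}\le N^{-0.01}.
$$
By the local semicircle law for $X'$ [15], the matrix $Z=e^{-\tau}X$ therefore satisfies
$$
\|Z\|\le N,\qquad\sup_{\operatorname{Im}z\ge N^{-1/5}}|m_Z(z)-m_{\rm sc}(z)|=o(1)\tag{21}
$$
with probability tending to one. Here $m_{\rm sc}$ is the Stieltjes transform of $\rho_{\rm sc}$.

We use the following result of Landon and Yau [16, Theorem 2.5].

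> Let $Z$ be deterministic with polynomially bounded norm. Suppose $c\le\operatorname{Im}m_Z(E+i\eta)\le C$ for $|E-E_0|<\eta_2$ and $\eta_1\le\eta\le10$. Suppose also that $\eta_1\ge N^{-1}$, $\eta_2\le N^{-c}$ and $N^c\eta_1\le t_*\le N^{-c}\eta_2^2$. Let $\rho_{\rm fc}$ be the density whose Stieltjes transform solves $m_{\rm fc}(z)=m_Z(z+t_*m_{\rm fc}(z))$. Consider an index $i$ such that the $i/N$ quantile of $\rho_{\rm fc}$ lies within $\eta_2/2$ of $E_0$, and multiply the gaps of $Z+\sqrt{t_*}W$ by $N\rho_{\rm fc}$ at that quantile. Then the mean of a fixed smooth compactly supported function of the $\ell$ gaps following $\lambda_i$ differs from its GOE counterpart by at most a negative power of $N$.

By Eq. (21), this applies throughout the bulk with $\eta_1=N^{-1/5}$, $\eta_2=N^{-1/20}$ and $t_*=1-e^{-2\tau}$.

It remains to identify the unfolding. Put $\omega=z+t_*m_{\rm fc}(z)$. The equation for $m_{\rm fc}$ implies $\operatorname{Im}m_Z(\omega)/\operatorname{Im}\omega\le1/t_*$, and hence $|\omega-z|\le\sqrt{t_*}$. This ratio decreases with $\operatorname{Im}\omega$, and in the bulk it is at least $cN^{1/5}>1/t_*$ at height $N^{-1/5}$. Thus $\operatorname{Im}\omega>N^{-1/5}$, and Eq. (21) gives $\rho_{\rm fc}\to\rho_{\rm sc}$ uniformly on compact subsets of $(-2,2)$. The bulk quantiles converge as well. We conclude that $\mathbb E\mathcal O(X_\tau)-\mathcal O_{\rm GOE}\to0$, and Eq. (20) gives the same for $X$.

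Finally, fix a constant $K\ge1+\sup|\varphi|$ and apply this conclusion to the density proportional to $(K+\mathcal O)f$. Since $|\nabla\mathcal O|\le C$ in the coordinates $Y$, its Fisher information is at most $C(I(f)+1)$. Hence $\mathbb E[(\mathcal O-\mathcal O_{\rm GOE})(K+\mathcal O)]\to0$. Combined with the convergence of the mean, this proves the lemma. ∎

### B. Application to the integrable ensemble

We now prove Theorem 2. The ensemble (1) is invariant under the rotation (9), so $H(u)/\sqrt{1+u^2}$ has the same distribution as $T$.

Condition on $A$, $B$ and $G_V$, with Eq. (17) satisfied. In the coordinates $Y$, the border of $T$ is a fixed vector of squared length at most $C\kappa N$, in a space of dimension at most $\kappa N$. By Eq. (16), the remaining block has a density $f\propto|p|$ relative to the standard Gaussian measure.

We modify $T$ in two ways. To the border we add $\delta=N^{-1/18}$ times an independent standard Gaussian vector. On the remaining block we run the Ornstein–Uhlenbeck process for the time $t=N^{-4}$. Call the result $\tilde T$.

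The first modification has rank at most $2\kappa$. For the second, homogeneity of the volume gives $\mathbb E\operatorname{Tr}(T^2+V^2)=2D/N\le4N$. It follows that
$$
\mathbb E\|\tilde T-T\|_1\le C(\kappa\delta+N\sqrt t)\to0.
$$
By Eq. (18), it suffices to treat $\tilde T$.

Conditionally, the border and the block of $\tilde T$ are independent, so their Fisher informations add. The Gaussian border contributes at most $C\kappa N+\kappa N\delta^{-2}$.

For the block, let $I_a$ be the part of $I$ that involves derivatives in the elements of row $a$. Let $P^a_t$ be the semigroup acting on these elements alone. The operator $P_t$ is $P^a_t$ followed by an average over the other elements, so convexity gives $I_a(P_tf)\le I_a(P_t^af)$. We apply Appendix B with the other elements fixed and with degree $2\kappa$, and then integrate over them. This gives
$$
I(P_tf)\le\sum_aI_a(P^a_tf)\le C\kappa^3N\log N.
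$$
For $n\le N^{1/20}$, the total conditional Fisher information of $\tilde T$ is at most
$$
CN\big(\kappa N^{1/9}+\kappa^3\log N\big)\le CN^{7/6}.
$$
Lemma 4 applies uniformly in the conditioning, and Theorem 2 follows.

## VII. Discussion

For $N\ge10^4n$ we have identified almost every real symmetric matrix with $n$ integrals of motion linear in a parameter. At each $u$, the integrals other than $H$ can be chosen to act on only $n$ eigenstates and to annihilate the rest. The structure resembles the embedding of special states in a chaotic spectrum by Shiraishi and Mori [17]. Here it is not imposed: it follows from maximizing the number of parameters.

For $n\le N^{1/20}$, the resulting level statistics are those of the GOE. Because the convergence is in probability, the same holds in every ensemble whose density relative to Eq. (1) is bounded uniformly in $N$. The conclusion is compatible with the numerical results of Ref. [6], which concern a subset of volume zero. It makes no claim about particular many-body models. It does show that commuting partners linear in $u$ and the absence of symmetries do not by themselves make Poisson statistics typical, even when $n$ greatly exceeds $\log N$.

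Several questions remain open. We have not treated complex Hermitian matrices, the structure for $n>N/10^4$, or the statistics for $n>N^{1/20}$. Neither constant has been optimized. Also, the characteristic polynomial of the matrix (4) has a factor of degree $n$, so these matrices are excluded if one adds irreducibility of that polynomial to the definition of integrability. We do not know whether Poisson statistics become typical as $n\to\infty$ under this stronger definition.

## Appendix A: A semidefinite slope and a constant level imply an invariant subspace

Let $\Lambda$ belong to a commuting family, with $\Lambda_V\ge0$ and $\Lambda_V\ne0$. Suppose that a constant $w$ is an eigenvalue of $\Lambda(u)$ for all $u$. We show that the family has a nontrivial invariant subspace.

We may take $w=0$. On an interval where the rank of $\Lambda(u)$ is constant, every kernel vector extends to a smooth solution of $\Lambda(u)\psi(u)=0$. Differentiating and pairing with $\psi$ gives $\langle\psi,\Lambda_V\psi\rangle=0$. Hence $\Lambda_V\psi=0$, and then $\Lambda_T\psi=0$.

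On this interval the kernel of $\Lambda(u)$ is therefore the fixed subspace $\ker\Lambda_T\cap\ker\Lambda_V$. It is nonzero by assumption and proper because $\Lambda_V\ne0$. Every member of the family preserves it on the interval, and so, by linearity in $u$, at all $u$.

## Appendix B: Fisher information of a polynomial weight

Let $p$ be a vector polynomial of degree at most $m$, where $m\ge1$, in any number of standard Gaussian variables. Let $f=|p|$, normalized so that $\int f\,d\mu=1$. We prove that
$$
I(P_tf)\le Cm^3\log(1/t),\qquad0<t\le\tfrac14,\tag{B1}
$$
with an absolute constant $C$. The smoothing is needed because $I(f)$ can be infinite when $p$ has real zeros.

The Fisher information decreases along the flow and equals the rate of decrease of the relative entropy [14]. Together with Jensen's inequality, this gives
$$
tI(P_tf)\le\int(f\log f-P_tf\log P_tf)\,d\mu\le\int(f-P_tf)\log f\,d\mu.
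$$
We estimate the right side with the rotation argument of Maurey and Pisier [18]. Let $Y,Y'$ be independent standard Gaussian vectors, and put $g(\theta)=f(Y\cos\theta+Y'\sin\theta)$. Let $h=\arccos e^{-t}$, which is of order $\sqrt t$. By Gaussian rotation invariance, the right side equals
$$
\frac1{4\pi}\,\mathbb E\int_0^{2\pi}\big(g(\theta+h)-g(\theta)\big)\log\frac{g(\theta+h)}{g(\theta)}\,d\theta.\tag{B2}
$$

The function $g$ is the norm of a vector trigonometric polynomial of degree at most $m$. Let $\bar g$ be its mean over $\theta$. Each Fourier coefficient has norm at most $\bar g$, so $\max g\le(2m+1)\bar g$. Bernstein's inequality then gives
$$
|g(\theta+h)-g(\theta)|\le Cm^2h\,\bar g.
$$

Moreover, $g^2$ is a constant times a product of at most $4m$ factors $|e^{i\theta}-\zeta|$. The logarithmic derivative of such a factor is bounded by $C$ divided by the angular distance from $\theta$ to $\arg\zeta$. Each factor is also even about $\arg\zeta$. These two facts give
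$$
\int_0^{2\pi}\Big|\log\frac{g(\theta+h)}{g(\theta)}\Big|\,d\theta\le Cmh\log(2/h).
$$
Since $\mathbb E\bar g=1$, the expression (B2) is at most $Cm^3h^2\log(2/h)$. This proves Eq. (B1).
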